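# The Additive Complexity of the Möbius Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a set with $n$ elements, the fast Möbius transform of Kennes and Smets uses $n2^{n-1}$ additions, which is optimal when subtraction is forbidden. We show that, for every $\varepsilon>0$, $O(n^{1/2+\varepsilon}2^n)$ additions and subtractions suffice, and that the exponent $1/2$ cannot be lowered. No multiplication is used, not even by a constant, so the algorithm works in every abelian group. Bounds of this order were recently obtained when multiplication by an arbitrary constant counts as one operation. Our contribution is the removal of the constants.

As a consequence, for every fixed integer matrix $A$ with $|\det A|\ge2$, the Kronecker power $A^{\otimes n}$ costs $(1+o(1))\log_2|\det A^{\otimes n}|$ additions and subtractions. Thus Morgenstern's determinant bound is asymptotically exact, and the Walsh-Hadamard transform of order $N$ costs $(\frac12+o(1))N\log_2N$. We also apply the result to Dempster's rule of combination. All the bounds are asymptotic, with very large hidden constants.

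## 0. Introduction and motivations

Let $\Omega$ be a set with $n$ elements. In the theory of evidence [Shafer 76], a mass function $m$ on $\wp\Omega$ yields its belief function and its commonality function by sums over subsets and over supersets. Both are instances of the map

$$f\longmapsto\Big(Y\mapsto\sum_{X\subseteq Y}f(X)\Big).$$

Following [Kennes-Smets 90] we call it the *Möbius transform* of $(\wp\Omega,\subseteq)$; it is also known as the zeta transform. Kennes and Smets compute it along the edges of the Hasse graph, by a scheme that goes back to [Yates 37], and show that no algorithm made of additions does better.

Their inverse transform, however, already uses subtraction. The natural operations for the problem are those of an abelian group, and they are the ones counted in [Kaski et al. 16]. Is the Hasse algorithm still the fastest when they are allowed? We prove that it is not. The true cost is

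$$2^n\,n^{1/2+o(1)}\quad\text{additions and subtractions.}$$

If multiplication by any constant counts as one operation, much has been learned recently.

- After the constant-factor gain of [Alman-Rao 23], [OpenAI 26a, 26b] broke the $N\log N$ barrier for Fourier transforms.
- Later work of OpenAI reached $N(\log N)^{1/2+o(1)}$, and Alman reached $O(N\sqrt{\log N})$. We know these two works through [Tomar 26] and [Ye 26].
- [Tomar 26, Theorem E] gives $N(\log N)^{1/2+o(1)}$ for Kronecker powers over every field.
- [Ye 26] gives such a bound for the Walsh-Hadamard transform with integer coefficients and small depth.

These results do not answer our question. A group has no division, and multiplying by an integer of size $N$ takes about $\log_2N$ additions, which erases the gain. The obstacle is real: the Walsh-Hadamard transform has all the fast algorithms above, yet it needs $\frac12N\log_2N$ additions and subtractions [Morgenstern 73]. For the Möbius transform Morgenstern's method gives only a multiple of $\sqrt n\,2^n$ [Tomar 26, Remark 5.6], and we know of no earlier upper bound $o(n2^n)$ in this model. We show that, for Kronecker powers of a nonsingular integer matrix, the determinant is the only obstacle to going below $N\log N$.

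The first section defines two costs. One counts additions and subtractions; the other allows coefficients and rewards parallelism. The second section bounds the latter cost over the integers. The exponent $1/2$ found there is not new, but we need it in this particular form, so we prove it in full. The third section contains the main new step, which removes the coefficients. The fourth section treats optimality and general Kronecker powers, and the fifth treats Dempster's rule.

## 1. Algorithms and their costs

### 1.1 Additive algorithms

**Definition 1.** An *additive algorithm* starts from its inputs and from $0$. Each step forms $u+v$ or $u-v$ from two available values, possibly equal. For an integer matrix $M$, $L(M)$ is the least number of steps after which all coordinates of $Mx$ are available.

The cost $L$ is subadditive under products and direct sums, and permutations are free. Multiplying a value by an integer $c\ne0$ costs $O(\log(2|c|))$. Put

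$$E_c=\begin{pmatrix}1&0\\c&1\end{pmatrix},\qquad Z=E_1,\qquad Z_n=Z^{\otimes n}.$$

Then $Z_n$ is the Möbius transform, and $Z_n^{-1}=\Sigma Z_n\Sigma$ with $\Sigma=\operatorname{diag}((-1)^{\#X})$.

The $(Y,X)$ entry of $E_{c_1}\otimes\cdots\otimes E_{c_j}$ is $\prod_{i\in Y-X}c_i$ if $X\subseteq Y$, and $0$ otherwise. The *Hasse algorithm* for this matrix performs $f(Y)\leftarrow f(Y)+c_if(Y-\{i\})$ for $i=1,\dots,j$ and all $Y\ni i$. It can be restricted to a down-closed family if only those outputs are wanted. It can also be restricted to an up-closed family if the input vanishes elsewhere.

### 1.2 Layered algorithms

Until the end of section 3 we fix a real number $\theta$ with $1/2<\theta<1$.

**Definition 2.** A *layered algorithm* over a commutative ring $R$ acts on registers. The inputs occupy distinct registers, the other registers start at $0$, and the outputs are read from distinct registers. A *layer* is a set of updates $r_i\leftarrow r_i+cr_j$, with $c\in R$ and $i\neq j$, no two of which share a register. If the layers have $s_1,s_2,\dots$ updates, the *weight* of the algorithm is $\sum_l s_l^{\theta}$.

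For a matrix $M$ of order $N$, let $\kappa_R(M)$ be the infimum of

$$\text{weight}/(wN)^\theta$$

over all $w\ge1$ and all layered algorithms for $I_w\otimes M$.

Running $u$ copies of an algorithm side by side multiplies its weight by $u^\theta$. Hence $w$ may be replaced by any multiple, and $\kappa(I_u\otimes M)=\kappa(M)$.

**Lemma 1.** Suppose that a matrix $M$ of order $N$ is computed by a sequence of steps, each acting on part of the data, of the following kinds:

(a) apply a direct sum of copies of a square matrix $M'$ to at most $\rho N$ entries;

(b) apply a matrix with at most $KN$ rows and columns and at most $K$ nonzero entries in each row and column.

Then $\kappa(M)$ is at most the sum of $\rho^\theta\kappa(M')$ over the steps (a) and of $K^2$ over the steps (b).

*Proof.* Choose a common multiple of the numbers of copies $w$ needed for the steps (a). In a step (b), the nonzero entries split into $K$ matchings by König's theorem. Each matching is one layer writing into fresh registers. ∎

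In particular $\kappa$ is subadditive under products and Kronecker products, and it is at most $1$ on monomial matrices. Steps (b) whose number and whose $K$ are bounded will be called *routine*. They include copying arrays and forming linear combinations of boundedly many arrays.

## 2. Algorithms with coefficients

Let $p$ be a prime, $\zeta=e^{2\pi i/p}$ and $F=(\zeta^{xy})_{x,y\in\mathbf F_p}$. The ring $R\subset\mathbf C$ always contains $1/p$ and $\zeta$, and we put $\varphi(g)=\kappa_R(F^{\otimes g})$. Note that $F^{-1}$ is $F$ times a monomial matrix.

The basic device of this section comes from [OpenAI 26a]. One writes the identity as a matrix of low rank, corrected on orthogonal pairs of vectors in another characteristic. Sharing transforms among many summands also appears in the work of Kartal and of Alman described in [Ye 26].

### 2.1 Orthogonal labels

Fix an integer $C\ge1$ and put $\ell=pC+1$. For $m$ large, a *label* is a word $a\in\{1,\dots,m\}^\ell$. We identify it with the subset $\{(i,a_i)\}$ of a ground set of $h=\ell m$ points. Let $u_a\in V=\mathbf F_p^h$ be its indicator vector. If $d(a,b)$ is the Hamming distance, then $u_a\cdot u_b=1-d(a,b)$ in $\mathbf F_p$.

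The next lemma is in the spirit of [Frankl-Wilson 81].

**Lemma 2.** There is a matrix $M$ over $\mathbf Z[1/p]$, indexed by the labels, such that:

1. $M_{aa}=1$;
2. for $a\ne b$, $M_{ba}=0$ unless $d(a,b)\equiv1\pmod p$;
3. $M=M'M''$ over $\mathbf Z[1/p]$, with inner dimension $r\le2^\ell m^{\ell-C}$.

*Proof.* Let $\Lambda$ be the set of $x\in\{0,1\}^\ell$ whose weight $|x|$ is $1$ modulo $p$. We claim that, over a field of characteristic other than $p$, no nonzero multilinear polynomial $f$ of degree less than $C$ vanishes on $\Lambda$.

Suppose one does. Extend the field by a primitive $p$-th root of unity, also written $\zeta$. Then

$$g(x)=\sum_{j=0}^{p-1}\zeta^{-j}\zeta^{j|x|}f(x)$$

vanishes on the whole cube. Let $x^T$ be a monomial of $f$ of top degree. Choose disjoint sets $T_1,\dots,T_{p-1}$, each of $C$ coordinates outside $T$. Eliminate the variables by taking

- $g|_{x_i=1}-g|_{x_i=0}$ for $i\in T$,
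- $g|_{x_i=1}-\zeta^jg|_{x_i=0}$ for $i\in T_j$,
- $g|_{x_i=0}$ for the other $i$.

Every term with $j\ge1$ disappears, because each monomial of $f$ misses a variable of $T_j$. The term $j=0$ leaves the coefficient of $x^T$ times $\prod_{j\ge1}(1-\zeta^j)^C$. This is not zero, and the claim follows.

By the Smith normal form, evaluation on $\Lambda$ therefore has a left inverse over $\mathbf Z[1/p]$. Hence there is $P:\{0,1\}^\ell\to\mathbf Z[1/p]$, supported on $\Lambda\cup\{0\}$, with $P(0)=1$ and

$$\sum_x(-1)^{|x|}P(x)f(x)=0\quad\text{whenever }\deg f<C.$$

Expand $P=\sum_T\alpha_T\prod_{i\in T}(1-x_i)$. By Möbius inversion, $\alpha_T=\pm\sum_x(-1)^{|x|}P(x)\prod_{i\notin T}x_i$, which vanishes if $\#T>\ell-C$. Let $M_{ba}$ be the value of $P$ on the pattern of disagreements between $a$ and $b$. Then $M_{ba}=\sum_T\alpha_T\,[a|_T=b|_T]$, and each bracket is a sum of $m^{\#T}$ zero-one matrices of rank one. ∎

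A subspace of $V$ is *nondegenerate* if the dot product is nondegenerate on it.

**Lemma 3.** Let $m$ be large. To each pair $a\ne b$ with $M_{ba}\ne0$ one can attach a nondegenerate subspace $S(a,b)$ with $u_a\in S(a,b)\subseteq u_b^\perp$. When $a$ is fixed, or when $b$ is fixed, $S(a,b)$ takes fewer than $h^2$ values.

*Proof.* There are $h$ subsets of the ground set such that, given two disjoint sets of size at most $\ell$, one of these subsets contains the first and misses the second. Indeed, random subsets fail with probability at most $(h+1)^{2\ell}(1-4^{-\ell})^h<1$.

Given $a$ and $b$, choose such a subset $J$ containing $a-b$ and missing $b-a$. Put $I=a\cap b$, so that $\#I\equiv0\pmod p$, and let

$$S(a,b)=\Big\{y+\Big(\sum_jy_j\Big)1_I:\ y\in\mathbf F_p^{\,J-I}\Big\}.$$

This space is isometric to $\mathbf F_p^{\,J-I}$, hence nondegenerate. It contains $u_a$, as one sees by taking $y=1_{a-b}$, and it is orthogonal to $u_b$. For fixed $a$ or $b$ there are at most $2^\ell h<h^2$ pairs $(I,J)$. ∎

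### 2.2 Sums of Fourier transforms

Let $G=\mathbf F_p^g$. Let $A=DF^{\otimes g}D'$, where $D$ and $D'$ are monomial matrices over $R$. On arrays indexed by $G^t$, let $A_i$ be $A$ acting on the $i$-th coordinate. In sections 2.2 and 2.3, "routine" and $O(1)$ mean bounded independently of $g$.

**Lemma 4.** For every $\gamma>0$ there are arbitrarily large $t$ such that, for every $R$ and all square matrices $B_0,\dots,B_t$ of equal order over $R$,

$$\kappa\Big(B_0\otimes I+\sum_{i=1}^tB_i\otimes A_i\Big)\le t^\gamma\varphi(g)+O(1).$$

*Proof.* Take $C>3/\gamma$, $m$ large and $t=\lfloor m^C/2^\ell\rfloor$. Then $tr\le m^\ell$ and $3h^3\le t^\gamma$.

For a nondegenerate $S\subseteq V$, define the partial transform

$$(F_Sf)(x+y)=\sum_{x'\in S\otimes G}\zeta^{x\cdot x'}f(x'+y)\qquad(x\in S\otimes G,\ y\in S^\perp\otimes G).$$

If $S$ and $S'$ are orthogonal, then $F_{S\oplus S'}=F_SF_{S'}$. Since $u_a\cdot u_a=1$, we get

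$$F_{\langle u_a\rangle}=F_S\,F_{S\cap u_a^\perp}^{-1}\qquad\text{whenever }u_a\in S.\tag{1}$$

Up to monomial matrices, $F_S^{\pm1}$ consists of at most $h$ rounds of copies of $F^{\otimes g}$.

We treat many inputs at once, one for each label $a$ and each $y\in u_a^\perp\otimes G$. They form arrays $X_a(y;x_1,\dots,x_t)$, whose entries are vectors on which the $B_i$ act. For each $i$, the substitution $(y,x_i)\mapsto y+u_a\otimes x_i$ turns $X_a$ into an array on $(V\otimes G)\times G^{t-1}$.

Let $\iota_{ia}$ be $D'$ acting on $x_i$, followed by this substitution. Let $o_{ia}$ be the reverse substitution, followed by $D$ acting on $x_i$. Then

$$A_iX_a=o_{ia}F_{\langle u_a\rangle}\iota_{ia}X_a.$$

For nondegenerate $S\subseteq u_a^\perp$, the transform $F_S$ acts on $y$ alone, and so it commutes with $\iota_{ia}$ and $o_{ia}$.

The algorithm has three phases.

1. For each $a$, and for $S$ equal to $V$ or to some $S(a,b)$, compute $X_{a,S}=F_{S\cap u_a^\perp}^{-1}X_a$. These arrays do not depend on $i$.
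2. For $i\le t$ and $j\le r$, compute $W_{ij}=F_V\sum_aM''_{ja}\,\iota_{ia}X_{a,V}$.
3. For each $b$ and each value $S$ of $S(\cdot,b)$, compute
$$Y_{b,S}=F_S\sum_iB_i\,o_{ib}\sum_{a:\,S(a,b)=S}M_{ba}\,\iota_{ia}X_{a,S}.$$

By (1),

$$\sum_iB_i\,o_{ib}\sum_jM'_{bj}W_{ij}=\sum_iB_i\,o_{ib}\sum_aM_{ba}F_{\langle u_a\rangle}\iota_{ia}X_a .$$

Again by (1), and since $S(a,b)\subseteq u_b^\perp$, the sum $\sum_SY_{b,S}$ is the same expression restricted to $a\ne b$. The difference of the two is $\sum_iB_iA_iX_b$, to which we add $B_0X_b$.

In phases 1 and 3 the transforms act on at most $h^2$ times the input size. In phase 2 they act on $tr/m^\ell\le1$ times the input size. All other steps are routine, so Lemma 1 gives the bound $3h^3\varphi(g)+O(1)$. ∎

The next lemma uses a classical construction of linear matrix factorizations; see [Herzog et al. 91].

**Lemma 5.** Let $t$ be as in Lemma 4, and let $R$ contain a primitive $d$-th root of unity $\omega$. If $P(z_1,\dots,z_t)$ is a polynomial of degree at most $d$ whose coefficients are square matrices over $R$, then

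$$\kappa\big(P(A_1,\dots,A_t)\big)\le2d\,t^\gamma\varphi(g)+O(1).$$

*Proof.* Replace each coefficient $P_\alpha$ by $\begin{pmatrix}0&0\\P_\alpha&0\end{pmatrix}$. The new coefficients commute with each other. Thus the new polynomial is $\tilde P=\sum_{j=1}^J\lambda_{j1}\cdots\lambda_{jd}$, where the $\lambda_{jl}$ have degree at most one in $z$ and lie in a commutative ring.

Let $X_j$ be the cyclic shift of order $d$ with weights $\lambda_{j1},\dots,\lambda_{jd}$, and let $\Theta=\operatorname{diag}(1,\omega,\dots,\omega^{d-1})$. Then $X_j^d=\lambda_{j1}\cdots\lambda_{jd}I$ and $\Theta X_j=\omega X_j\Theta$. The matrices

$$Y_j=\Theta^{\otimes(j-1)}\otimes X_j\otimes I^{\otimes(J-j)}$$

satisfy $Y_{j'}Y_j=\omega Y_jY_{j'}$ for $j<j'$. The Gaussian coefficients $\binom di_\omega$ vanish for $0<i<d$, so

$$\Big(\sum_jY_j\Big)^d=\sum_jY_j^d=I\otimes\tilde P.$$

The matrix $\sum_jY_j$ has degree at most one in $z$. Substitute the commuting operators $A_i$ and apply Lemma 4 $d$ times. Finally, $P$ is a block of $\tilde P$ of half its order, which costs a factor $2^\theta\le 2$. ∎

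### 2.3 From sums to products

A product of $t$ roots of unity agrees at most points with a polynomial of degree about $\sqrt t$, as in [Smolensky 87] and [Alman-Williams 17]. We need an exact version in which the error factors through a small space.

**Lemma 6.** Let $t\ge2p$ and $R=\mathbf Z[1/p,\eta]$, where $\eta$ is a root of unity of order $p^t$. There are matrix polynomials $P(z)$ and $B(z)$ of degree $O(\sqrt{t\log t})$, and matrices $K(x)$, all over $R$, such that

$$z_1\cdots z_t\,I_{p^t}=P(z)+B(z)K(x)B(z)^{\mathsf T}$$

for all $x\in\mathbf F_p^t$ and $z=(\zeta^{x_1},\dots,\zeta^{x_t})$. The matrix $B$ has at most $p^t/t^2$ columns.

*Proof.* Put $\Delta=\lceil\sqrt{3t\ln t}\,\rceil$. For $\nu=(k,j)$ with $1\le k\le t$ and $j\in\mathbf F_p$, let $n_\nu(x)$ count the $i\le k$ with $x_i=j$. Call $|n_\nu-k/p|$ the *deviation* of $\nu$. Call $x$ *bad* if some deviation exceeds $\Delta$. By Hoeffding's inequality, the number $s$ of bad points is at most $2pt^{-5}p^t$.

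The indicator of $x_i=j$ is a polynomial of degree $p-1$ in $z_i$ over $R$. Taking elementary symmetric functions, $\binom{n_\nu}{e}$ is a polynomial in $z$ of degree at most $(p-1)e$. By Newton interpolation, any $R$-valued function on $e+1$ consecutive integers is an $R$-combination of $\binom n0,\dots,\binom ne$. This gives the following polynomials, all of degree at most $2p^2(\Delta+1)$.

- A polynomial $f$ equal to $z_1\cdots z_t=\prod_j\zeta^{j\,n_{(t,j)}}$ at every point that is not bad.
- For each $\nu$, a polynomial $y_\nu$ that equals $0$ when the deviation of $\nu$ is at most $\Delta$, and equals $1$ when it lies in $(\Delta,\Delta+1]$.

All the $y_\nu$ vanish at a point that is not bad. At a bad point some $y_\nu$ equals $1$: take the first prefix at which a deviation exceeds $\Delta$.

Index the rows by $c\in\mathbf F_p^t$ and write $z^c=(\zeta^{c_i}z_i)_i$. Put

$$P(z)=\operatorname{diag}_c\big(\zeta^{-\sum c_i}f(z^c)\big),\qquad Y_\nu(z)=\operatorname{diag}_c\big(y_\nu(z^c)\big).$$

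The error $z_1\cdots z_tI-P(z)$ is diagonal, and is supported on the $s$ rows $c$ for which $x+c$ is bad.

Let $U$ be the $p^t\times s$ Vandermonde matrix whose nodes are the powers of $\eta$. Differences of distinct nodes divide $p$, so any $s$ rows of $U$ form an invertible matrix over $R$. For each bad row $c$, choose $w_c\in R^s$ such that $Uw_c$ is $1$ on row $c$ and $0$ on the other bad rows. Choose also $\nu$ with $y_\nu(z^c)=1$. Then $Y_\nu Uw_c$ is the unit vector at $c$.

Let $B$ consist of the $pt$ blocks $Y_\nu U$ placed side by side. It has $pts\le p^t/t^2$ columns. Each bad unit vector has the form $Bw$, so the error has the form $BKB^{\mathsf T}$. ∎

**Theorem 1.** For every prime $p$ there is a ring $R$, free of finite rank over $\mathbf Z[1/p]$, such that $\kappa_R(F^{\otimes k})=o(k^\theta)$.

*Proof.* Take $0<\gamma<\theta-1/2$, a large $t$ as in Lemma 4, and $R$ as in Lemma 6. Let $d=O(\sqrt{t\log t})$ be a power of $p$ that bounds the degrees in Lemma 6. Since $d\le p^t$, the ring $R$ contains a primitive $d$-th root of unity.

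Let $g$ be even. Split each $\xi\in G$ into halves $\xi',\xi''$, and put $\psi(\xi)=\xi'\cdot\xi''$ and

$$A=(F^{\otimes g})^{-1}\operatorname{diag}(\zeta^{\psi(\xi)})\,F^{\otimes g}.$$

Its $(x,y)$ entry is $p^{-g/2}\zeta^{-\psi(y-x)}$. Hence $A=DF^{\otimes g}D'$ with invertible monomial $D,D'$, and $\varphi(tg)\le\kappa(A_1\cdots A_t)+2$.

The transform $\Phi=F^{\otimes tg}$ diagonalizes all the $A_i$. Lemma 6 therefore gives

$$I_{p^t}\otimes A_1\cdots A_t=P(A)+B(A)\,(I\otimes\Phi^{-1})\,\hat K\,(I\otimes\Phi)\,B^{\mathsf T}(A),$$

where $\hat K$ is block diagonal with blocks $K(x)$, hence routine. Apply Lemma 5 to $P$, $B$ and $B^{\mathsf T}$, padding the last two with zeros. The transforms $\Phi^{\pm1}$ act on a fraction at most $t^{-2}$ of the entries, so together they cost at most $2t^{1-2\theta}\varphi(g)+O(1)$. For $t$ large we obtain

$$\varphi(tg)\le(6dt^\gamma+2)\varphi(g)+O(1)\le\tfrac12t^\theta\varphi(g)+O(1).$$

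Thus $\varphi(2t^j)=O((t^\theta/2)^j)$. For general $k$, write $\lfloor k/2\rfloor$ in base $t$ and use subadditivity. ∎

### 2.4 Descent to the integers

**Theorem 2.** $\kappa_{\mathbf Z}(Z_k)=o(k^\theta)$.

*Proof.* We first pass from $F$ to $Z$. Adjoin to the ring of Theorem 1 an element $\mu$ subject to

$$\mu(1+\mu)(1+p\mu)(1+p\mu+p\mu^2)=1.$$

The leading coefficient is a unit, so the new ring $R'$ is free of finite rank over $\mathbf Z[1/p]$. With $J$ the all-ones matrix we have $I+\mu J=F^{-1}\operatorname{diag}(1+p\mu,1,\dots,1)F$. Put

$$T=F^{-1}\operatorname{diag}\Big(\frac1{1+\mu},\frac1\mu,\dots,\frac1\mu\Big)(I+\mu J).$$

Then $Te_0=e_0$, and row $0$ of $T$ is $(1,c,\dots,c)$, where $c=1+1/(p\mu(1+\mu))$ is a unit.

Let $\sigma_i$ be the diagonal matrix of order $2p$ with $\zeta$ in position $i$ and $1$ elsewhere. Write $[X,Y]=X^{-1}Y^{-1}XY$ and $c'=(1-\zeta^{-1})c$. Then

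$$\tau=[\sigma_0,T\oplus T]=I+c'e_0(e_1+\dots+e_{p-1})^{\mathsf T},\qquad[\tau,\sigma_1]=I+(\zeta-1)c'e_0e_1^{\mathsf T}.$$

As $(\zeta-1)c'$ is a unit, conjugation by monomial matrices yields every $I+e_ie_j^{\mathsf T}$ with $i\ne j$. Hence $I_p\otimes Z$ is a product of finitely many monomial matrices and copies of $I_2\otimes F$. Taking $k$-th Kronecker powers of the factors gives $\kappa_{R'}(Z_k)=o(k^\theta)$.

Next, write each register in a basis of $R'$ over $\mathbf Z[1/p]$, say of size $e$. Each layer becomes $e$ layers, and each copy of $Z_k$ becomes $e$ copies. So $\kappa_{\mathbf Z[1/p]}(Z_k)=o(k^\theta)$.

Now we clear denominators. Let $p^a$ be a common denominator of the coefficients of an algorithm. Represent a register last updated in layer $l$ by $p^{al}$ times its value, with $l=0$ initially. Each update then becomes two integer updates into a fresh register. A last layer brings all outputs to the same power of $p$. We have thus computed $p^b(I_w\otimes Z_k)$ over $\mathbf Z$, for some $b$, with weight $o(k^\theta)(w2^k)^\theta$.

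Do this for $p=2$ and for $p=3$ with a common $w$, and combine the two outputs by Bézout's identity. ∎

## 3. The Möbius transform of $(\wp\Omega,\subseteq)$

Theorem 2 gives no control of the coefficients. We shall use it for a single value of $k$, so that they range over a fixed finite set, and then take Kronecker powers. Amplifying one finite saving in this way follows [OpenAI 26b]. The new difficulty is that the powers have exponentially large entries.

### 3.1 The price of a coefficient

The essential point in the next lemma is that the factor $4$ does not depend on the coefficients.

**Lemma 7.** Let $\mathcal C$ be a finite set of nonzero integers, and let $M=E_{c_1}\otimes\cdots\otimes E_{c_j}$ with all $c_i\in\mathcal C$. Suppose that $L(I_w\otimes Z_i)\le\lambda w2^i$ for all $i\le j$. Then

$$L(I_w\otimes M)\le w2^j\Big(4\lambda+O\big(\sqrt{j\log(j+1)}\big)\Big),$$

where the implied constant depends only on $\mathcal C$.

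*Proof.* Put $\tau=\lceil\sqrt{j\ln(j+1)}\,\rceil$. We describe the algorithm for one copy of $M$. The $w$ copies make their calls to the $Z_i$ together.

*First step: a small multiple of $M$.* We compute $dM$ with one call to $Z_j$ and $O(\tau2^j)$ further steps, where $d=\prod_{c\in\mathcal C}c^{e_c}$ and $0\le e_c\le2\tau$.

Let $J_c=\{i:c_i=c\}$ and $j_c=\#J_c$. Call a set $X$ *high* if $\#(X\cap J_c)>j_c/2+\tau$ for some $c$. Call it *low* if $\#(X\cap J_c)<j_c/2-\tau$ for some $c$. The high sets form an up-closed family and the low sets a down-closed family. By Hoeffding's inequality each family has $O(2^j/j^2)$ members. Put

$$c(X)=\prod_{i\in X}c_i,\qquad a=\prod_cc^{\lfloor j_c/2+\tau\rfloor},\qquad b=\prod_cc^{\max(0,\lceil j_c/2-\tau\rceil)},\qquad d=a/b.$$

Split the input as $f=f_0+f_1$, with $f_1$ supported on the high sets and $f_0$ on the others. The restricted Hasse algorithm computes $Mf_1$, and also the values of $Mf_0$ on the low sets, in $O(2^j)$ steps. We multiply these results by $d$. If $Y$ is not low, then

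$$d\,(Mf_0)(Y)=\frac{c(Y)}b\sum_{X\subseteq Y}\frac a{c(X)}f_0(X).$$

Here $a/c(X)$ is an integer when $X$ is not high, and $c(Y)/b$ is an integer when $Y$ is not low. So we scale the input, apply $Z_j$, and scale the output. The multipliers have $O(\tau)$ bits on sets that are neither high nor low. They have $O(j)$ bits on the remaining $O(2^j/j^2)$ sets. All the scalings together cost $O(\tau2^j)$.

*Second step: removal of $d$.* Let $\Pi=2\prod_{c\in\mathcal C}|c|$. Write each $c\in\mathcal C$ as $e+u+u'$, with $e\in\{0,1\}$ and with $u,u'$ coprime to $\Pi$. To do so, choose $e$ with $c-e$ even. Then use the Chinese remainder theorem to choose $u\not\equiv0,\,c-e$ modulo each prime dividing $\Pi$.

Since $E_c=E_eE_uE_{u'}$, the matrix $M$ is a product of three Kronecker products. The first is a direct sum of copies of some $Z_i$ with $i\le j$. To the other two we apply the first step, with the finite sets of values of $u$ and of $u'$. With three calls we obtain $d'M$, where $d'$ has $O(\tau)$ bits and is coprime to $\Pi$, hence to $d$.

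Finally choose integers $\alpha,\alpha'$ of $O(\tau)$ bits with $\alpha d+\alpha'd'=1$. Then $M=\alpha(dM)+\alpha'(d'M)$. ∎

### 3.2 A faster Möbius transform

**Theorem 3.** For every $\theta>1/2$, $L(Z_n)=O(n^\theta2^n)$.

*Proof.* We may assume $\theta<1$. Put $\delta=1/128$.

*A finite factorization.* By Theorem 2 we can fix $k$, $w$ and an integer layered algorithm for $M=I_w\otimes Z_k$ whose weight $W$ satisfies

$$12\big(W+(w2^k)^\theta\big)\le\delta(kN)^\theta,\qquad\text{where }N=2w2^k.$$

Let $z$ be its vector of registers, and let $\Gamma$ be the product of its layers. Add two banks $x,y$ of $w2^k$ registers each. As in [Ben-Or-Cleve 92], perform in order:

1. add $x$ to the input registers, apply $\Gamma$, and add the output registers to $y$;
2. apply $\Gamma^{-1}$ and subtract $x$ from the input registers;
3. apply $\Gamma$, subtract the output registers from $y$, and apply $\Gamma^{-1}$.

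For arbitrary initial $z$, this maps $(x,y,z)$ to $(x,y+Mx,z)$. Its weight is at most $4W+4(w2^k)^\theta$.

The matrix $M^{-1}$ equals $M$ up to signs of rows and columns. So we can perform in turn $y\leftarrow y+Mx$, then $x\leftarrow x-M^{-1}y$, then $y\leftarrow y+Mx$. The result is $(-M^{-1}y,Mx,z)$.

Consequently $B=M\oplus M\oplus I$, of order $q$ say, is a product of signed permutation matrices and of layers whose sizes $s_l$ satisfy

$$\sum_ls_l^\theta\le\delta(kN)^\theta.\tag{2}$$

Discard the updates with coefficient $0$. From now on this factorization is fixed, and implied constants may depend on it.

*The induction.* Put $\rho=N/q$, and fix an even integer $\beta\ge4(\log_2q)/(k\rho)$. We prove that, for some constant $H\ge1$,

$$L(I_u\otimes Z_n)\le Hn^\theta\,u2^n\qquad\text{for all }n\ge1\text{ and }u\ge2^{\beta n}.\tag{3}$$

The implied constants below do not depend on $H$. Let $n$ be large, and assume (3) for smaller values. Put

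$$f=\Big\lceil\frac{n+2\sqrt{kn}}{k\rho}\Big\rceil\le\frac{2n}{k\rho},\qquad u'=2^{\beta n/2}.$$

We compute $I_{u'}\otimes B^{\otimes f}$ by applying the $f$-th Kronecker power of each factor of $B$. The power of a signed permutation costs at most one step per entry.

Consider a layer with $s$ updates. Its $f$-th power is a direct sum of blocks $E_{c_1}\otimes\cdots\otimes E_{c_j}$. For a uniformly random index, the number $j$ of factors in its block is binomial with parameters $f$ and $2s/q$. By (2), $s\le\delta kN$, so the mean of $j$ is at most

$$\frac{4sn}{kN}\le\frac n{32}.$$

By Chebyshev's inequality, the blocks with $j>n/2$ contain a fraction $O(1/n)$ of the indices. We use the Hasse algorithm on them, which adds $O(1)$ to the average cost per entry.

Every other block occurs in $u'\ge2^{\beta j}$ copies. By (3), Lemma 7 applies to it with $\lambda=Hj^\theta$. Since $j^\theta$ is concave in $j$, the power of the layer costs on average at most

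$$4H\Big(\frac{4sn}{kN}\Big)^\theta+O\big(\sqrt{n\log n}\big)$$

per entry. Summing over the layers with (2), the matrix $I_{u'}\otimes B^{\otimes f}$ costs at most $16\delta Hn^\theta+O(\sqrt{n\log n})$ per entry.

Now $B^{\otimes f}$ is a direct sum of blocks $Z_{kj}$, where $j$ is binomial with parameters $f$ and $\rho$. The variance of $kj$ is at most $2kn$. By Chebyshev's inequality, at least half of the indices lie in blocks with

$$n\le kj\le n+4\sqrt{kn}+k.$$

Feed zeros to the other blocks. On the retained blocks, undo the $kj-n$ surplus factors by the inverse Hasse algorithm, at a cost of $O(\sqrt n)$ per entry.

This computes $I_{u_0}\otimes Z_n$ for some $u_0\le u'q^f\le2^{\beta n}$, at a cost of at most $32\delta Hn^\theta+O(\sqrt{n\log n})$ per entry. For $u\ge2^{\beta n}$, run this algorithm $\lceil u/u_0\rceil\le2u/u_0$ times. The cost per entry is then at most

$$\tfrac12Hn^\theta+O\big(\sqrt{n\log n}\big).$$

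Since $\theta>1/2$, this is at most $Hn^\theta$ for all $n\ge n_0$, with $n_0$ independent of $H$. Taking $H=n_0$ covers the smaller $n$ by the Hasse algorithm. This proves (3).

*A single copy.* Split $\Omega$ into $\beta+1$ parts of $n'=\lfloor n/(\beta+1)\rfloor$ elements, with at most $\beta$ elements left over. The transform along one part consists of $2^{n-n'}\ge2^{\beta n'}$ copies of $Z_{n'}$, so (3) applies to it. The leftover elements cost $O(2^n)$. ∎

## 4. Optimality

We recall the determinant bound with its short proof.

**Lemma 8** [Morgenstern 73]. Every minor of an integer matrix $M$ has absolute value at most $2^{L(M)}$.

*Proof.* Take as rows all the linear forms available at a given time. Initially all minors have absolute value at most $1$. A new row is a sum or difference of two old rows. By multilinearity, the largest absolute value of a minor at most doubles. ∎

**Theorem 4.** Let $A$ be a fixed nonsingular integer matrix of order $q\ge2$. Put $N=q^n$, and let $\varepsilon>0$.

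1. If $|\det A|=1$ and $A$ is not a signed permutation matrix, then for some $c>0$ and all large $n$,
$$cN\sqrt n\le L(A^{\otimes n})=O(Nn^{1/2+\varepsilon}).$$
2. If $|\det A|\ge2$, then
$$0\le L(A^{\otimes n})-\frac{nN}q\log_2|\det A|=O\Big(\frac{Nn}{\log n}\Big).$$
When $|\det A|$ is a power of $2$, this difference is $O(Nn^{1/2+\varepsilon})$.

*Proof.* (1) By Euclid's algorithm, a matrix of determinant $\pm1$ is a product of signed permutation matrices and copies of $Z\oplus I_{q-2}$. The $n$-th Kronecker power of $Z\oplus I_{q-2}$ is a direct sum of matrices $Z_j$ with $j\le n$. So Theorem 3 gives the upper bound, for every matrix of determinant $\pm1$.

The lower bound is a standard use of Lemma 8; for $A=Z$ it is [Tomar 26, Remark 5.6]. The singular values of $A$ have product $1$. They are not all equal to $1$, since an orthogonal integer matrix is a signed permutation. Let $\sigma>0$ be the standard deviation of their binary logarithms.

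By the central limit theorem, for large $n$ at least $r=\lceil N/4\rceil$ singular values of $A^{\otimes n}$ exceed $2^{\sigma\sqrt n/2}$. The matrix of $r\times r$ minors therefore has spectral norm at least $2^{r\sigma\sqrt n/2}$. Its order is at most $2^N$, and its entries are bounded by Lemma 8. Hence $L(A^{\otimes n})\ge\sigma N\sqrt n/8-N$.

(2) We have $\log_2|\det A^{\otimes n}|=(nN/q)\log_2|\det A|$, so Lemma 8 gives the lower bound. For the upper bound, take the Smith normal form $A=UDV$, with $U,V$ of determinant $\pm1$ and $D$ positive diagonal. By (1), the powers $U^{\otimes n}$ and $V^{\otimes n}$ cost $O(Nn^{1/2+\varepsilon})$.

The diagonal entries $m$ of $D^{\otimes n}$ have $O(n)$ bits, and their product is $|\det A^{\otimes n}|$. Horner's rule in base $2^b$ multiplies by $m$ in at most $(1+1/b)\log_2m+2^b$ steps [Brauer 39]. Take $b=\lceil\frac12\log_2n\rceil$ and sum over the entries. If $|\det A|$ is a power of $2$, so is each $m$, and $\log_2m$ doublings suffice. ∎

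**Corollary 1.** The Möbius transform of $(\wp\Omega,\subseteq)$ and its inverse each cost $2^nn^{1/2+o(1)}$ additions and subtractions.

**Corollary 2.** For every $\varepsilon>0$, the Walsh-Hadamard transform of order $N=2^n$ satisfies

$$\tfrac12N\log_2N\le L\Big(\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes n}\Big)\le\tfrac12N\log_2N+O\big(N(\log N)^{1/2+\varepsilon}\big).$$

The classical algorithm uses $N\log_2N$ steps. The factor $2$ between it and Morgenstern's bound is therefore closed in favour of the lower bound.

## 5. Application

### 5.1 Statement of the problem

Given two mass functions $m_1$ and $m_2$ on $\wp\Omega$, we want their unnormalized combination by Dempster's rule and its plausibility function:

$$m(X)=\sum_{X_1\cap X_2=X}m_1(X_1)m_2(X_2),\qquad Pl(Y)=\sum_{X\cap Y\ne\emptyset}m(X).$$

### 5.2 Dempster's rule of combination

**Corollary 3.** For every $\varepsilon>0$, all values of $m$ and $Pl$ can be computed with $2^n$ multiplications and $O(n^{1/2+\varepsilon}2^n)$ additions and subtractions.

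*Proof.* We follow the route of [Kennes-Smets 90]. The commonality function $Q_i(Y)=\sum_{X\supseteq Y}m_i(X)$ is a Möbius transform, up to complementation of sets. The commonality function of $m$ is the pointwise product $Q=Q_1Q_2$, and one inverse transform recovers $m$. By inclusion-exclusion,

$$Pl(Y)=\sum_{\emptyset\ne X\subseteq Y}(-1)^{\#X+1}Q(X),$$

which is one more Möbius transform after changes of sign. Apply Theorem 3 to each transform. ∎

### 5.3 Comparison

For the map $(m_1,m_2)\mapsto Pl$, the operation counts are as follows.

| Algorithm | Additions and subtractions | Multiplications |
|---|---|---|
| direct | about $4^n$ | $4^n$ |
| Kennes and Smets | about $\frac32n2^n$ | $2^n$ |
| Corollary 3 | $O(n^{1/2+\varepsilon}2^n)$ | $2^n$ |

## Conclusions

The optimality of the fast Möbius transform depends on the absence of subtraction. With subtraction, and with no other operation, the factor $n$ drops to $n^{1/2+o(1)}$ and no further. For Kronecker powers of a nonsingular integer matrix, the coefficient of $nN$ in the additive cost is exactly the one given by the determinant.

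We have counted arithmetic operations only. The constants are far too large for practical use, and we make no claim about numerical stability. We have not decided whether $O(\sqrt n\,2^n)$ additions and subtractions suffice.

## References

[Alman-Rao 23] J. Alman, K. Rao. Faster Walsh-Hadamard and discrete Fourier transforms from matrix non-rigidity. STOC 2023.

[Alman-Williams 17] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.

[Ben-Or-Cleve 92] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput. 21, 1992.

[Brauer 39] A. Brauer. On addition chains. Bull. Amer. Math. Soc. 45, 1939.

[Frankl-Wilson 81] P. Frankl, R. M. Wilson. Intersection theorems with geometric consequences. Combinatorica 1, 1981.

[Herzog et al. 91] J. Herzog, B. Ulrich, J. Backelin. Linear maximal Cohen-Macaulay modules over strict complete intersections. J. Pure Appl. Algebra 71, 1991.

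[Kaski et al. 16] P. Kaski, J. Kohonen, T. Westerbäck. Fast Möbius inversion in semimodular lattices and ER-labelable posets. Electron. J. Combin. 23(3), P3.26, 2016.

[Kennes-Smets 90] R. Kennes, P. Smets. Computational aspects of the Möbius transform. UAI 1990; arXiv:1304.1122.

[Morgenstern 73] J. Morgenstern. Note on a lower bound of the linear complexity of the fast Fourier transform. J. ACM 20, 1973.

[OpenAI 26a] OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, 2026.

[OpenAI 26b] OpenAI. Finite tensor savings and exact Fourier circuits. Preprint, github.com/openai/math, 2026.

[Shafer 76] G. Shafer. A Mathematical Theory of Evidence. Princeton University Press, 1976.

[Smolensky 87] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. STOC 1987.

[Tomar 26] T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720.

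[Yates 37] F. Yates. The Design and Analysis of Factorial Experiments. Imperial Bureau of Soil Science, 1937.

[Ye 26] L. Ye. Depth-size tradeoffs for the Walsh-Hadamard transform. arXiv:2612.27217.
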